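# The price of ellipsoidal ambiguity in robust VaR and CVaR optimization: a sharp four-thirds law

Claude

*Autonomous unpublished manuscript*

**Abstract** Robust value-at-risk (VaR) and conditional value-at-risk (CVaR) models can combine the mean and covariance estimates of several analysts by enclosing them in an ellipsoid. We ask how much risk this step must add when the ellipsoid is chosen as well as possible. Consider an investor with a riskless asset, a return target above the riskless rate, and a convex cone of admissible portfolios. Measure risk by the worst-case tail shortfall from the target, per unit of target premium. If the polytopic model built on the estimates has risk $R$, then the infimum of the risk over the enclosing joint ellipsoids used by Lotfi and Zenios is at most $R^{4/3}$. This bound does not depend on the number of assets, analysts or observations, and it is sharp for every $R>1$. We also find the sharp bound for ellipsoids of arbitrary shape, which is smaller by a factor of less than $2^{2/3}$. The joint choice of ellipsoid and portfolio reduces exactly to a one-parameter family of convex programs, which are semidefinite programs for polyhedral portfolio constraints. A small radius turns out to be a poor guide. In a two-analyst market with $n$ assets, the smallest enclosing radius has order $n^{1/2}$, while the smallest one that admits a feasible portfolio has order $n^{3/4}$.

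**Keywords** Risk management · Data ambiguity · Portfolio optimization · Enclosing ellipsoids · Semidefinite programming

## 1 Introduction

An investor who consults several securities analysts receives several estimates of mean returns and covariances. Robust optimization lets her respect all of them. She places the estimates in an ambiguity set and selects the portfolio with the best worst case. Every further point in the set is then a forecast that nobody made and that she nevertheless insures against.

Lotfi and Zenios (2018) use an ellipsoid in the joint space of means and covariances for this purpose. They show that robust VaR and robust CVaR optimization then reduce to the same second order cone program (SOCP), and they give an algorithm and a heuristic for fitting the ellipsoid to the estimates. In their Section 3.2.3 they leave open how to make the set large enough for robustness without making it conservative. They suggest preferring the construction with the smaller radius.

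We study a question that comes before the choice of a fitting method: *how much conservatism is forced by the decision to use an ellipsoid at all?*

There are two natural benchmarks. One is the polytopic model of Lotfi and Zenios, in which means and covariances range independently over their convex hulls. The other is the convex hull of the estimated pairs. Suppose that there is a riskless asset, that the return target exceeds the riskless rate, and that the admissible portfolios form a convex cone. Let $R>1$ be the optimal risk of the benchmark, normalized as in Definition 3. Table 1 gives the supremum, over all data, of the infimum of the risk over enclosing ellipsoids.

| | Benchmark: polytopic model | Benchmark: convex hull |
|---|---|---|
| Joint ellipsoids | $R^{4/3}$ | $\infty$ |
| Arbitrary ellipsoids | the root $\Lambda\ge 1$ of $2\Lambda^2=R^2(1+\sqrt\Lambda)$ | $R^2$ |

*Table 1: The exact price of ellipsoidal ambiguity (Theorem 4).*

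The price in the first column is caused by the return constraint, and it vanishes for pure risk minimization (Corollary 1). We also show how to construct a nearly optimal joint ellipsoid. Finally, we give a market in which the published algorithm, the published heuristic and the ellipsoid of smallest radius all make the model infeasible, although the four-thirds bound applies.

### 1.1 Review of ambiguity set constructions

El Ghaoui et al. (2003) compute worst-case VaR for given moments and for moments in a polytope. Chen et al. (2011) treat worst-case CVaR, and Paç and Pınar (2014) treat ambiguous means with a return constraint. The joint ellipsoid is due to Schöttle and Werner (2009). Like the sets of Goldfarb and Iyengar (2003) and Delage and Ye (2010), it arises as a confidence region around one estimate. Lotfi and Zenios (2018), the work closest to ours, fit it to several estimates.

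Geometric constructions choose an enclosing set by its size. Examples are minimum volume ellipsoids (Boyd and Vandenberghe, 2004, sec. 8.4) and smallest Fisher–Rao balls (Nielsen, 2023). The classical guarantee is that of John (1948), whose dilation factor equals the dimension and cannot be improved for a simplex. From this literature we borrow the device of treating the coefficients of the defining quadratic as variables.

The idea of adapting a set to the decision problem is also established. Bertsimas et al. (2018) tailor sets to the uncertain constraints. Hong et al. (2021) and Schuurmans and Patrinos (2023) orient them using a preliminary solution, and our upper bounds use the same principle. Chenreddy and Delage (2024), Yeh et al. (2024) and Wang, Van Parys and Stellato (2026) train sets by gradient methods on the downstream objective. The last of these papers also explains why several uncertain constraints behave differently from one. These methods cover much broader problem classes than ours, but they do not certify a globally optimal set.

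Other related work maximizes the size of a set around a fixed estimate (Wang, Kong, Ahipasaoglu and Qi, 2026), intersects one set per source (Şen et al., 2026), or gives guarantees for replacing many scenarios by a few (Goerigk and Khosravi, 2022). We know of no earlier sharp bound on the risk of the best enclosing ellipsoid of means and covariances, and of no global method for finding the best joint ellipsoid.

Section 2 sets up the models. Section 3 contains the convex formulation (sec. 3.1), its limit for large radii (sec. 3.2), the sharp bounds (sec. 3.3) and the algorithm (sec. 3.4). Section 4 compares constructions on a test market, and Section 5 concludes. The longer proofs are in Appendix A.

## 2 Robust VaR and CVaR models with several estimates

There are $n$ risky assets and a riskless asset with return $r_f$. We write $m$ for the vector of mean excess returns, $\Gamma$ for the covariance matrix, and $x$ for the allocation to the risky assets. The matrix norm $\|\cdot\|$ is the Frobenius norm, and $\mathbb S^n$ is the space of symmetric matrices.

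Fix $\alpha\in(0,1)$ and let $\lambda=\sqrt{\alpha/(1-\alpha)}$. Over all distributions with moments $(m,\Gamma)$, $\Gamma\succ0$, the worst-case VaR and the worst-case CVaR at level $\alpha$ both equal

$$-r_f-m^\top x+\lambda\sqrt{x^\top\Gamma x}.\tag{1}$$

See El Ghaoui et al. (2003, Theorem 1) and Lotfi and Zenios (2018, Proposition 1).

For a compact set $U\subset\mathbb R^n\times\mathbb S^n$, let $U^+$ consist of its points with $\Gamma\succeq0$, and put

$$b_U(x)=\min_{U^+}m^\top x,\qquad \rho_U(x)=\max_{U^+}\Big(\lambda\sqrt{x^\top\Gamma x}-m^\top x\Big).\tag{2}$$

Let $\mathbb X$ be a closed convex set of portfolios and let $d>r_f$ be the target return. The *risk optimization* model is

$$V(U)=\inf\{-r_f+\rho_U(x)\mid x\in\mathbb X,\ b_U(x)\ge d-r_f\}.\tag{3}$$

The *risk minimization* model omits the return constraint. For that model we assume $0\notin\mathbb X$, as is the case under a budget constraint.

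The data are $K$ estimates $(m_k,\Gamma_k)$ with $\Gamma_k\succ0$, each based on $S\ge2$ observations. A set is *enclosing* if it contains all of them. Put $\tau=\sqrt{(S-1)/(2S)}$, so that $1/4\le\tau^2<1/2$.

**Definition 1 (Ellipsoids)** The *joint ellipsoid* with center $(\hat m,\hat\Gamma)$, $\hat\Gamma\succ0$, and radius $r\ge0$ is the set of pairs $(m,\Gamma)$ with

$$(m-\hat m)^\top\hat\Gamma^{-1}(m-\hat m)+\tau^2\|\hat\Gamma^{-1/2}\Gamma\hat\Gamma^{-1/2}-I\|^2\le r^2.\tag{4}$$

An *arbitrary ellipsoid* is a nonempty set $\{q\le0\}$, where $q$ is a strictly convex quadratic function on $\mathbb R^n\times\mathbb S^n$.

The set (4) is the set $U_\delta$ of Lotfi and Zenios with $\delta=r\sqrt S$. We use their Theorem 2 in the following form, which is established in their Appendix A.1.

**Theorem 1 (Lotfi and Zenios, 2018)** *For the joint ellipsoid (4) and $\sigma=\sqrt{x^\top\hat\Gamma x}$,*

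$$b_U(x)=\hat m^\top x-r\sigma,\qquad \rho_U(x)=-b_U(x)+g(r)\sigma,\tag{5}$$

*where*

$$g(r)=\max\{\lambda\sqrt{1+w}-y\mid (y-r)^2+\tau^2w^2\le r^2,\ w\ge0\}.\tag{6}$$

Their coefficient $\max_\kappa f(\kappa)$ is $r+g(r)$, by the substitution $y=r(1-\sqrt\kappa)$, $w=r\sqrt{1-\kappa}/\tau$. The worst cases occur at matrices $\Gamma\succeq\hat\Gamma$, so the restriction to $U^+$ has no effect here.

**Definition 2 (Benchmarks)** The *polytopic set* and the *convex hull* are

$$U_{\rm P}=\operatorname{conv}\{m_k\}\times\operatorname{conv}\{\Gamma_k\},\qquad U_{\rm H}=\operatorname{conv}\{(m_k,\Gamma_k)\}.$$

Model (3) with $U_{\rm P}$ is model (21) of Lotfi and Zenios.

**Definition 3 (Normalized risk)** If $\mathbb X$ is a cone, such as $\mathbb R^n$ or $\mathbb R^n_+$, let

$$R(U)=\inf\Big\{1+\frac{\max\{\rho_U(x),0\}}{b_U(x)}\ \Big|\ x\in\mathbb X,\ b_U(x)>0\Big\}.\tag{7}$$

**Remark 1** The functions in (2) are positively homogeneous. Hence, whenever (3) has a finite value,
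$$R(U)=\frac{V(U)+d}{d-r_f}.$$
This is the tail shortfall from the target per unit of target premium. Model (3) is infeasible exactly when $R(U)=\infty$, and $R(U)=1$ if it is unbounded. For a single estimate with maximal Sharpe ratio $h\in(0,\lambda)$ we have $R=\lambda/h$.

We write $V_{\rm P},R_{\rm P}$ and $V_{\rm H},R_{\rm H}$ for the values of the benchmarks. The infima over enclosing joint ellipsoids are $V_{\rm J}$ and $R_{\rm J}$, and the infimum of (7) over arbitrary enclosing ellipsoids is $R_{\rm E}$. We do not claim that these infima are attained. Since $R(U)$ increases with $U$, we have $R_{\rm H}\le R_{\rm P}$ and $R_{\rm H}\le R_{\rm E}\le R_{\rm J}$.

## 3 The least conservative enclosing ellipsoid

### 3.1 Convex formulation of the joint choice of center and portfolio

Once the center is a variable, (4) and (5) define a nonconvex problem. The following lifting removes the difficulty. Let $a_k=(m_k,1)\in\mathbb R^{n+1}$.

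**Definition 4 (Certificates)** A triple $(x,\beta,\sigma)$ with $x\in\mathbb X$ and $\sigma>0$ is an *$r$-certificate* if there is $N\in\mathbb S^{n+1}$, with leading $n\times n$ block $Q$, such that

$$\begin{bmatrix}N&z\\ z^\top&\sigma\end{bmatrix}\succeq0,\qquad z=(x,\,-\beta-r\sigma),\tag{8a}$$

$$a_k^\top Na_k+\frac{\tau^2}{\sigma}\|\Gamma_k^{1/2}Q\Gamma_k^{1/2}-\sigma I\|^2\le r^2\sigma,\qquad k=1,\dots,K.\tag{8b}$$

For fixed $r$, (8a) is a linear matrix inequality and (8b) consists of rotated second order cone constraints. Thus

$$W(r)=\inf\{-r_f-\beta+g(r)\sigma\mid (x,\beta,\sigma)\text{ is an $r$-certificate},\ \beta\ge d-r_f\}\tag{9}$$

is a convex program. It is a semidefinite program (SDP) if $\mathbb X$ is polyhedral. For risk minimization we drop the bound on $\beta$.

If $\mathbb X$ is a cone, let $\Phi(r)$ be the infimum of $g(r)\sigma/\beta$ over $r$-certificates with $\beta>0$. The constraints (8) are homogeneous, so we may fix $\beta=1$, and this is again a convex program.

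**Theorem 2**

1. *If $U$ is an enclosing joint ellipsoid of radius $r$ and $x\in\mathbb X\setminus\{0\}$, then $(x,b_U(x),\sqrt{x^\top\hat\Gamma x})$ is an $r$-certificate.*
2. *Let $(x,\beta,\sigma)$ be an $r$-certificate and let $r'>r$. Then it is also an $r'$-certificate, and it yields an enclosing joint ellipsoid $U$ of radius at most $r'$ with $b_U(x)\ge\beta$ and $\rho_U(x)\le-\beta+g(r')\sigma$.*
3. *$V_{\rm J}=\inf_{r\ge0}W(r)$. If $\mathbb X$ is a cone, then $R_{\rm J}=\max\{1,\inf_{r\ge0}\Phi(r)\}$.*

**Proof.** Appendix A.2.

### 3.2 The limit of large radii

The natural scale for a large radius is

$$s=s(r)=\Big(\frac{\lambda r}{2\tau^2}\Big)^{1/3}.\tag{10}$$

In the limit the matrix variable disappears. Consider $x\in\mathbb X$, $\beta\in\mathbb R$ and $\omega>0$ with

$$m_k^\top x-\frac{\lambda\,(x^\top\Gamma_kx)^2}{4\omega^3}\ge\beta,\qquad k=1,\dots,K,\tag{11}$$

and define

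$$V_\infty=\inf\{-r_f-\beta+\tfrac34\lambda\omega\mid (11),\ \beta\ge d-r_f\},\qquad \Phi_\infty=\inf\Big\{\frac{3\lambda\omega}{4\beta}\ \Big|\ (11),\ \beta>0\Big\}.\tag{12}$$

As before, the bound on $\beta$ in $V_\infty$ is dropped for risk minimization, and $\Phi_\infty$ is used only for cones, where we may fix $\beta=1$. For polyhedral $\mathbb X$ both problems are SOCPs. Indeed, $(x^\top\Gamma_kx)^2\le t\omega^3$ holds exactly when some $p$ satisfies $x^\top\Gamma_kx\le p\omega$ and $p^2\le t\omega$.

**Theorem 3**

1. *Let $(x,\beta,\omega)$ satisfy (11), let $\beta'<\beta$, and put $L=\max_k(m_k^\top x-\beta')/\omega$. If $r>0$ and*
$$\frac n{s^4}+\frac{L^2}{\tau^2s^2}\le\frac{4(\beta-\beta')}{\lambda\omega},\tag{13}$$
*then $(x,\beta',\omega/s)$ is an $r$-certificate, and $g(r)\omega/s\le\lambda\omega(3/4+1/s)$. Moreover, $V_{\rm J}\le V_\infty$.*
2. *Let $\mathbb X$ be a cone, let $0<\eta<1$, and let $T$ be a real number with $0<T\le\Phi_\infty$. If $s^2\ge\max\{\lambda^2,\sqrt T\}/\eta$, then $\Phi(r)\ge(1-\eta)^2T$.*

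*In particular, for a cone, $\Phi(r)\to\Phi_\infty$ as $r\to\infty$.*

**Proof.** Appendix A.3.

**Remark 2** The number of assets enters (13) only through $n/s^4$. A large radius absorbs it, and this is why the bounds below do not depend on the dimension.

### 3.3 Sharp bounds on the price of an ellipsoid

For $R\ge1$, let $\Lambda(R)$ be the unique solution $\Lambda\ge1$ of

$$R^2=\frac{2\Lambda^2}{1+\sqrt\Lambda},\tag{14}$$

and let $\Lambda(\infty)=\infty$. The function $\Lambda$ is continuous and increasing. From $\sqrt\Lambda<1+\sqrt\Lambda\le2\sqrt\Lambda$ we get
$$2^{-2/3}R^{4/3}<\Lambda(R)\le R^{4/3}.$$

**Theorem 4 (Four-thirds law)** *Fix any $\alpha\in(0,1)$ and $S\ge2$.*

1. *For all $n$ and $K$, every closed convex cone $\mathbb X$, and all estimates,*
$$R_{\rm J}\le R_{\rm P}^{4/3},\qquad R_{\rm E}\le\Lambda(R_{\rm P}),\qquad R_{\rm E}\le R_{\rm H}^2.\tag{15}$$
2. *Let $R>1$, $n=1$, $K\le3$, and $\mathbb X=\mathbb R$ or $\mathbb R_+$. Over estimates with $R_{\rm P}=R_{\rm H}=R$, we have $\sup R_{\rm J}=R^{4/3}$ and $\sup R_{\rm E}=\Lambda(R)$. Over estimates with $R_{\rm H}=R$, we have $\sup R_{\rm E}=R^2$ and $\sup R_{\rm J}=\infty$.*

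**Proof.** Appendix A.4.

**Remark 3** The exponent has a geometric explanation. In the plane of portfolio mean and variance, a long ellipse resembles a parabola near its point of lowest mean. That curve is quartic in the volatility, while the risk (1) is linear in the volatility. The exponent conjugate to $4$ is $4/3$.

**Remark 4** For a cone, $R_{\rm P}$ is finite exactly when some admissible portfolio has a positive excess return according to every analyst. By (15), this condition is also necessary and sufficient for some enclosing joint ellipsoid to give a feasible model.

Without the return constraint the ellipsoid loses nothing against the polytopic model.

**Corollary 1** *For risk minimization over a closed convex set $\mathbb X$ with $0\notin\mathbb X$, we have $V_{\rm H}\le V_{\rm J}\le V_{\rm P}$. The three values are equal if the analysts agree on the means.*

**Proof.** For $x\in\mathbb X$ put $\omega=\max_k\sqrt{x^\top\Gamma_kx}$ and $\beta=\min_km_k^\top x-\lambda\omega/4$. Then (11) holds and $-\beta+\frac34\lambda\omega=\rho_{U_{\rm P}}(x)$. Theorem 3 gives $V_{\rm J}\le V_\infty\le V_{\rm P}$. Every enclosing ellipsoid contains $U_{\rm H}$, and $U_{\rm H}=U_{\rm P}$ when the means agree. ∎

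### 3.4 Constructing the ambiguity set

#### 3.4.1 Algorithm for a nearly optimal joint ellipsoid

Let $\mathbb X$ be a polyhedral cone and fix $\eta\in(0,1)$.

1. Compute $\Phi_\infty$. If it is infinite, stop, since no enclosing set gives a feasible model.
2. Define $\bar r$ by $s(\bar r)^2=\max\{\lambda^2,\sqrt{\Phi_\infty}\}/\eta$. Compute $\Phi(r_j)$ at $r_j=\tau((1-\eta)^{-2j}-1)$ for $j=0,1,\dots$, up to the first $j$ with $r_j\ge\bar r$.
3. Let $\hat\Phi$ be the smallest value found in steps 1 and 2, and put $\hat R=\max\{1,\hat\Phi\}$. Convert the corresponding solution into an ellipsoid by Theorem 2(2), after applying Theorem 3(1) if the solution comes from step 1.

**Proposition 1** *If $R_{\rm P}<\infty$, then $R_{\rm J}\le\hat R\le(1-\eta)^{-2}R_{\rm J}$. For any $\varepsilon>0$, step 3 yields an enclosing joint ellipsoid with $R(U)\le\hat R+\varepsilon$. For fixed $\alpha$ the algorithm solves one SOCP and $O(\eta^{-1}\log(2R_{\rm P}/\eta))$ SDPs.*

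**Proof.** For $r\in[r_{j-1},r_j]$, Theorem 2(2) and Lemma 1(a) of Appendix A.1 give
$$\Phi(r_j)\le\Phi(r)\,g(r_j)/g(r)\le\Phi(r)/(1-\eta).$$
For $r\ge\bar r$, Theorem 3(2) gives $\Phi_\infty\le\Phi(r)/(1-\eta)^2$. Since $\Phi(r)\to\Phi_\infty$, we obtain $(1-\eta)^2\hat\Phi\le\inf_r\Phi(r)\le\hat\Phi$. The first two claims now follow from Theorems 2 and 3(1).

The number of grid points is at most $2+\log(1+\bar r/\tau)/(2\eta)$. Here $\bar r/\tau\le2s(\bar r)^3/\lambda$, and Appendix A.4 shows that $\Phi_\infty\le R_{\rm P}^{4/3}$. ∎

#### 3.4.2 Comments on the resulting set

The ellipsoid contains every estimate and every convex combination of estimates, so the portfolio retains its guarantees for all of them. Its center, however, is not a consensus forecast and may be far more optimistic than any analyst. Moving the center in a favorable direction flattens the boundary on the unfavorable side, where the worst cases lie. The set should therefore not be read as a confidence region, and it may be a poor choice for a different decision problem.

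## 4 Comparison of constructions on a test market

Fix $0<h<\lambda$ and $0<\gamma<1$, and let $\mathbb X=\mathbb R^n$ or $\mathbb R^n_+$ with $n\ge2$. With $e_1$ the first unit vector, two analysts report

$$m_1=m_2=he_1,\qquad \Gamma_1=\operatorname{diag}(1,(1+\gamma)I_{n-1}),\qquad\Gamma_2=\operatorname{diag}(1,(1-\gamma)I_{n-1}).\tag{16}$$

They agree completely about the first asset. They differ only about the variances of uncorrelated assets that earn no premium. Both benchmarks invest in the first asset alone, and $R_{\rm P}=R_{\rm H}=\lambda/h$.

We compare three constructions that ignore the portfolio problem. The algorithm of Lotfi and Zenios chooses the center that minimizes the sum, over the estimates, of the left side of (4). Their heuristic minimizes the same sum over centers that are themselves estimates. Both then take the smallest enclosing radius for that center. The third construction minimizes the enclosing radius over all centers.

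**Theorem 5** *For the estimates (16), put $c_n=(n-1)\gamma^2$, and keep $h,\gamma,\alpha,S$ fixed.*

1. *The smallest radius of an enclosing joint ellipsoid is $\tau\sqrt{c_n}$. If $\tau\sqrt{c_n}\ge h$, all three constructions make model (3) infeasible.*
2. *$R_{\rm J}\le(\lambda/h)^{4/3}$ for every $n$, and $R_{\rm J}\to(\lambda/h)^{4/3}$ as $n\to\infty$.*
3. *If $c_n\ge2$, every enclosing joint ellipsoid for which (3) is feasible has radius greater than $\tau^2c_n^{3/4}/(4h)$. Conversely, for each $\varepsilon>0$ there are enclosing joint ellipsoids of radius $O(n^{3/4})$ with $R(U)\le(1+\varepsilon)(\lambda/h)^{4/3}$.*

**Proof.** Appendix A.5.

Thus the four-thirds bound is approached in large markets even when the relative disagreement $\gamma$ is arbitrarily small.

The effect is already visible in a small market. Table 2 uses $n=18$, $S=150$, $\alpha=0.95$, $h=0.1$ and $\gamma=0.05$. Its entries are evaluations of closed-form expressions. The last ellipsoid is enclosing because $0.478^2+\tau^2c_n<0.25$. Its risk is bounded by taking $x=e_1$ in (5) and using $g(r)\le\lambda\sqrt{1+r/\tau}$.

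| Ambiguity set | Radius $r$ | Normalized risk |
|---|---|---|
| Polytopic | – | 43.6 |
| Smallest radius | 0.145 | infeasible |
| Lotfi–Zenios algorithm | 0.152 | infeasible |
| Lotfi–Zenios heuristic | 0.277 | infeasible |
| Center $(0.578\,e_1,\,I)$ | 0.500 | below 74 |

*Table 2: A larger ellipsoid can be less conservative. The bound on $R_{\rm J}$ that holds for every $n$ is about 153.4.*

## 5 Conclusions

For robust VaR and CVaR optimization with a riskless asset and conic portfolio constraints, we have determined the worst-case cost of enclosing several moment estimates in an ellipsoid. The results support the following conclusions.

1. Relative to the polytopic model, the cost for joint ellipsoids is the passage from $R$ to $R^{4/3}$. No other ellipsoidal shape improves the exponent.
2. This cost comes from using one set for both the risk measure and the return constraint. It disappears in risk minimization.
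3. For polyhedral cones, a joint ellipsoid within any prescribed factor of the best can be found by solving a finite list of conic programs.
4. The radius ranks ellipsoids with a common center. It does not rank ellipsoids with different centers, and minimizing it can destroy feasibility.

These statements concern guaranteed risk for given estimates. How the resulting portfolios perform out of sample is an empirical question that we have not examined.

## A Appendix: Proofs

### A.1 Properties of the function $g$

We use the following case of the inequality of arithmetic and geometric means:

$$t\le\frac{3c}4+\frac{t^4}{4c^3}\qquad(t\ge0,\ c>0).\tag{17}$$

The constraint in (6) can be written as $y^2+\tau^2w^2\le2ry$. It implies

$$0\le y\le2r,\qquad\text{and, for } r>0,\qquad y\ge\frac{\tau^2w^2}{2r}=\frac{\lambda w^2}{4s^3}.\tag{18}$$

**Lemma 1**

(a) *For $0\le r\le r'$, we have $\lambda=g(0)\le g(r)\le g(r')\le g(r)\sqrt{(\tau+r')/(\tau+r)}$. In particular, $g$ is continuous.*

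(b) *$g(r)\le\lambda+\frac34\lambda s$.*

(c) *If $s\ge\lambda$, then $g(r)\ge\frac34\lambda s\,\big(1-\lambda^2/(3s^2)\big)$.*

**Proof.** (a) The feasible region of (6) grows with $r$, which gives monotonicity. Let $(y,w)$ be feasible at $r'>0$, and put $\theta=r/r'$ and $c=(\tau+r')/(\tau+r)$. Then $(\theta y,\theta w)$ is feasible at $r$. Since $w\le r'/\tau$, we have $1+w\le c(1+\theta w)$. Also $\theta\sqrt c\le\theta c\le1$. Hence
$$\lambda\sqrt{1+w}-y\le\sqrt c\,\big(\lambda\sqrt{1+\theta w}-\theta y\big)\le\sqrt c\,g(r).$$

(b) For $r>0$, (17) and (18) give $\lambda\sqrt{1+w}\le\lambda+\lambda\sqrt w\le\lambda+\frac34\lambda s+y$. The case $r=0$ is immediate.

(c) Put $w=s^2$ and $t=\tau^2s^4/r^2=\lambda^2/(4\tau^2s^2)$, so that $t\le\lambda^2/s^2\le1$. The point $(y,w)$ with $y=r(1-\sqrt{1-t})$ is feasible, and
$$y\le\frac{rt}{2-t}\le\frac{rt(1+t)}2=\frac{\lambda s(1+t)}4.$$
Therefore $g(r)\ge\lambda s-y\ge\frac34\lambda s(1-t/3)$. ∎

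### A.2 Proof of Theorem 2

Suppose that (8a) holds, and put $M=N/\sigma$, $P=Q/\sigma$ and $u=x/\sigma$. Taking a Schur complement, (8a) says that $M\succeq zz^\top/\sigma^2$. In particular $P\succeq uu^\top$. For a pair $(m,\Gamma)$, let $a=(m,1)$ and define
$$y=\frac{m^\top x-\beta}\sigma,\qquad v=u^\top\Gamma u,\qquad w=\|P^{1/2}\Gamma P^{1/2}-I\|,\qquad D=a^\top Ma+\tau^2w^2.$$
A subscript $k$ denotes evaluation at the $k$th estimate.

For $\Gamma\succeq0$, the matrices $P^{1/2}\Gamma P^{1/2}$ and $\Gamma^{1/2}P\Gamma^{1/2}$ have the same eigenvalues. Hence (8b) says that $D_k\le r^2$. The largest of these eigenvalues is at least $v$, because $P\succeq uu^\top$, and it is at most $1+w$. Also $a^\top Ma\ge(a^\top z/\sigma)^2=(y-r)^2$. We conclude that

$$\Gamma\succeq0,\ D\le r^2\quad\Longrightarrow\quad(y-r)^2+\tau^2w^2\le r^2\ \text{ and }\ v\le1+w.\tag{19}$$

In particular, (18) holds at every such pair.

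*Part 1.* Let $\sigma=\sqrt{x^\top\hat\Gamma x}$, $\beta=b_U(x)$, $B=[\,I\ \ {-\hat m}\,]$ and $N=\sigma B^\top\hat\Gamma^{-1}B$. By (5), $z=(x,-\hat m^\top x)=B^\top x$. The Cauchy–Schwarz inequality gives $xx^\top\preceq\sigma^2\hat\Gamma^{-1}$, so (8a) holds. The function $D$ is now the left side of (4), so (8b) holds because $U$ is enclosing.

*Part 2.* Put $z'=(x,-\beta-r'\sigma)$ and $N'=N+(z'z'^\top-zz^\top)/\sigma$. Then $N'\succeq z'z'^\top/\sigma$, and the leading block is unchanged. The new values of $D$ are
$$D_k'=D_k+r'^2-r^2-2(r'-r)y_k\le r'^2,$$
since $y_k\ge0$. Thus the triple is an $r'$-certificate.

If $P$ is singular, then $w_k\ge1$, and (19) forces $y_k>0$ for all $k$. All the inequalities $D'_k\le r'^2$ are then strict, so we may add a small positive multiple of the identity to $N'$. In either case we obtain a matrix satisfying (8) at $r'$ with a positive definite leading block. From now on $M$, $P$ and $D$ refer to this matrix.

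Since $M\succeq0$ and $P\succ0$, completing the square gives
$$a^\top Ma=(m-\hat m)^\top P(m-\hat m)+c$$
for some vector $\hat m$ and some $c\ge0$. Hence $U=\{D\le r'^2\}$ is an enclosing joint ellipsoid with center $(\hat m,P^{-1})$ and radius $\sqrt{r'^2-c}$.

By (19) at $r'$, every point of $U^+$ satisfies $y\ge0$ and $\lambda\sqrt v-y\le\lambda\sqrt{1+w}-y\le g(r')$. Multiplying by $\sigma$ gives $b_U(x)\ge\beta$ and $\rho_U(x)\le-\beta+g(r')\sigma$.

*Part 3.* All portfolios that are feasible in our models are nonzero. So part 1 and (5) give $V_{\rm J}\ge\inf_rW(r)$ and $R_{\rm J}\ge\max\{1,\inf_r\Phi(r)\}$. Part 2 gives the reverse inequalities as $r'\downarrow r$, because $g$ is continuous. ∎

### A.3 Proof of Theorem 3

*Part 1.* Take $\sigma=\omega/s$, $z=(x,-\beta'-r\sigma)$ and $N=zz^\top/\sigma$, so that (8a) holds. We use the notation of Appendix A.2 with $\beta'$ in place of $\beta$. The matrix $\Gamma_k^{1/2}P\Gamma_k^{1/2}$ has eigenvalues $v_k,0,\dots,0$. Therefore
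$$D_k-r^2=y_k^2-2ry_k+\tau^2\big((v_k-1)^2+n-1\big)\le y_k^2-2ry_k+\tau^2(v_k^2+n).$$
By (11) and the definition of $L$,
$$\frac{s(\beta-\beta')}\omega+\frac{\lambda v_k^2}{4s^3}\le y_k\le Ls.$$
Multiply the left inequality by $2r=4\tau^2s^3/\lambda$ and use (13). This gives
$$2ry_k\ge\tau^2n+L^2s^2+\tau^2v_k^2.$$
Hence $D_k\le r^2$, which is (8b). The bound on $g(r)\omega/s$ is Lemma 1(b).

Now let $(x,\beta,\omega)$ be feasible for $V_\infty$. Then $x\neq0$. For any $\tilde\omega>\omega$, the constraints (11) therefore hold at $(x,\tilde\beta,\tilde\omega)$ for some $\tilde\beta>\beta$. Apply the construction to this triple with $\beta'=\beta$. Letting $r\to\infty$ and then $\tilde\omega\downarrow\omega$ gives $\inf_rW(r)\le-r_f-\beta+\frac34\lambda\omega$. By Theorem 2, $V_{\rm J}\le V_\infty$. For a cone, the same argument gives $\limsup_{r\to\infty}\Phi(r)\le\Phi_\infty$.

*Part 2.* Take an $r$-certificate with $\beta>0$ and put $\phi=g(r)\sigma/\beta$. We may assume $\phi\le T$, since otherwise there is nothing to prove. By (19) and convexity of the square,
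$$v_k^2\le(1+w_k)^2\le\frac{w_k^2}{1-\eta}+\frac1\eta.$$
Thus $w_k^2\ge(1-\eta)v_k^2-1/\eta$. With $\omega=s\sigma(1-\eta)^{-1/3}$, inequality (18) yields
$$m_k^\top x=\beta+\sigma y_k\ge\beta-\frac{\lambda\sigma}{4\eta s^3}+\frac{\lambda(x^\top\Gamma_kx)^2}{4\omega^3}.$$

Since $s^2\ge\lambda^2/\eta$, Lemma 1(c) gives $g(r)\ge\frac34\lambda s(1-\eta/3)\ge\lambda s/2$. Since $s^4\ge T/\eta^2$, it follows that
$$\frac{\lambda\sigma}{4\eta s^3}\le\frac{\phi\beta}{2\eta s^4}\le\frac{\eta\beta}2.$$
So $(x,(1-\eta/2)\beta,\omega)$ satisfies (11), and
$$T\le\Phi_\infty\le\frac{\phi}{(1-\eta/3)(1-\eta/2)(1-\eta)^{1/3}}\le\frac\phi{(1-\eta)^2}.$$

Letting $\eta\downarrow0$ and $T\uparrow\Phi_\infty$ gives $\liminf_{r\to\infty}\Phi(r)\ge\Phi_\infty$, which proves the last assertion of the theorem. ∎

### A.4 Proof of Theorem 4

*Step 1: the bound $R_{\rm J}\le R_{\rm P}^{4/3}$.* For $x\in\mathbb X$ with $\beta_0=\min_km_k^\top x>0$, put $\omega_0=\max_k\sqrt{x^\top\Gamma_kx}$ and $t=\lambda\omega_0/\beta_0$. Then $R_{\rm P}=\max\{1,\inf_xt\}$.

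Choose $\omega=t^{1/3}\omega_0$. We have $\lambda\omega_0^4/(4\omega^3)=\beta_0/4$, so (11) holds with $\beta=3\beta_0/4$. Moreover $3\lambda\omega/(4\beta)=t^{4/3}$. Hence $\Phi_\infty\le R_{\rm P}^{4/3}$, and Theorems 2 and 3 give
$$R_{\rm J}\le\max\{1,\Phi_\infty\}\le R_{\rm P}^{4/3}.$$

*Step 2: ellipsoids from parabolas.* Given $x\in\mathbb X$ and $R>1$, use the coordinates
$$\mu=m^\top x,\qquad \nu=\lambda^2x^\top\Gamma x/R^2.$$
The function maximized in (2) becomes $R\sqrt\nu-\mu$.

Suppose that $\beta>0$, $T\ge1$, and $p$ is a convex polynomial of degree at most two with $\mu_k\ge p(\nu_k)$ for all $k$ and

$$p(\nu)\ge\max\{\beta,\ R\sqrt\nu-(T-1)\beta\}\qquad\text{for all }\nu\ge0.\tag{20}$$

We claim that $R_{\rm E}\le T$. Let $C=\max_k(\|m_k\|^2+\|\Gamma_k\|^2)$. For $\varepsilon>0$, the inequality
$$p(\nu)-\mu+\varepsilon(\|m\|^2+\|\Gamma\|^2-C)\le0$$
defines an enclosing ellipsoid $U$ on which $\mu\ge p(\nu)-\varepsilon C$. By (20), $b_U(x)\ge\beta-\varepsilon C$ and $\rho_U(x)\le(T-1)\beta+\varepsilon C$. The claim follows as $\varepsilon\downarrow0$.

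*Step 3: the bound $R_{\rm E}\le\Lambda(R_{\rm P})$.* Let $R>R_{\rm P}$, and choose $x$ with $\mu_k\ge1$ and $0\le\nu_k\le1$ for all $k$. Put $\Lambda=\Lambda(R)$ and $\nu_*=(1+\sqrt\Lambda)/2$. By (14), $R\sqrt{\nu_*}=\Lambda$. Take
$$p(\nu)=\beta+(1-\beta)(2\nu-1)^2,\qquad\beta=1-\frac{\sqrt\Lambda}{4(1+\sqrt\Lambda)}.$$
Then $p\ge\beta>0$ and $p(\nu_k)\le1\le\mu_k$.

At $\nu_*$, the convex function $p$ and the concave function $R\sqrt\nu-(\Lambda-1)\beta$ have the same value $\Lambda-(\Lambda-1)\beta$ and the same derivative $\Lambda/(1+\sqrt\Lambda)$. So (20) holds with $T=\Lambda$. Now let $R\downarrow R_{\rm P}$.

*Step 4: the bound $R_{\rm E}\le R_{\rm H}^2$.* Let $R>R_{\rm H}$, and choose $x$ such that $\mu\ge1$ and $R\sqrt\nu-\mu\le R-1$ on $U_{\rm H}$. Let $(\mu_0,\nu_0)$ maximize $R\sqrt\nu-\mu$ on $U_{\rm H}$, and put $c=R\sqrt{\nu_0}/2>0$. The first-order optimality condition gives
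$$c+\frac{R^2}{4c}\nu_k-\mu_k\le R\sqrt{\nu_0}-\mu_0\le R-1.$$

Combine this inequality, with weight $t\in(0,1]$, and $\mu_k\ge1$, with weight $1-t$. We get $\mu_k\ge p(\nu_k)$, where
$$p(\nu)=\beta+\frac{tR^2}{4c}\nu,\qquad\beta=1-t(R-c).$$
Since $R\sqrt\nu\le tR^2\nu/(4c)+c/t$, condition (20) holds with $T=R^2$ provided that $\beta>0$ and $c/(t\beta)\le R^2$. There are two cases.

- If $c<R-\frac12$, take $t=1/(2(R-c))$. Then $\beta=\frac12$ and $c/(t\beta)=4c(R-c)\le R^2$.
- If $c\ge R-\frac12$, take $t=1$. Then $\beta\ge\frac12$ and $c/\beta=1+(R-1)/\beta\le2R-1\le R^2$.

Letting $R\downarrow R_{\rm H}$ completes part 1.

*Step 5: the extremal data.* Let $n=1$, $R>1$ and $h=\lambda/R$. We describe an estimate by $(\mu,\nu)$, where $m=h\mu$ and $\Gamma=\nu$. These are the coordinates of Step 2 for $x=1/h$. For integers $j\ge2$, consider
$$\mathcal A_j=\{(1,1),(1+j,1)\},\qquad\mathcal B_j=\mathcal A_j\cup\{(1,1/j)\},\qquad\mathcal C_j=\mathcal A_j\cup\{(1+j,\,1+2j/R)\}.$$
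Only portfolios $x>0$ have a positive excess return, so by homogeneity we may fix $x=1/h$ throughout.

The estimate $(1,1)$ alone has normalized risk $R$. It follows directly that $R_{\rm P}=R_{\rm H}=R$ for $\mathcal A_j$ and $\mathcal B_j$. On the hull of $\mathcal C_j$ we have $\mu\ge1$ and $\nu\le1+2(\mu-1)/R$. Hence $R\sqrt\nu\le R+\mu-1$ there, and $R_{\rm H}=R$ for $\mathcal C_j$ too.

*Step 6: lower bounds for joint ellipsoids.* We first record a fact that holds in every dimension:

$$m_1^\top x\le h\sqrt{x^\top\Gamma_1x}\ \text{ for all }x\quad\Longrightarrow\quad\Phi_\infty\ge(\lambda/h)^{4/3}.\tag{21}$$

To see this, apply (17) with $t=\sqrt{x^\top\Gamma_1x}$ and $c=\omega(h/\lambda)^{1/3}$. Constraint (11) for $k=1$ then gives $\beta\le\frac34\lambda\omega(h/\lambda)^{4/3}$.

Consider an $r$-certificate with $x=1/h$ and $\beta>0$, for $\mathcal A_j$ or for $\mathcal C_j$. The bounds $0\le y_k\le2r$ at the two points of $\mathcal A_j$ give $\beta\le1$ and $j\le2r\sigma$. Therefore $\Phi(0)=\infty$ and $\Phi(r)\ge\lambda j/(2r)$. As $j\to\infty$, the function $\Phi$ tends to infinity uniformly on bounded intervals.

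Together with Theorem 3(2) and Theorem 2(3), this shows that $\liminf_jR_{\rm J}\ge T$ whenever $\Phi_\infty\ge T$ for all large $j$.

For $\mathcal A_j$, (21) allows $T=R^{4/3}$, so $R_{\rm J}\to R^{4/3}$.

For $\mathcal C_j$, the constraints (11) with $\beta>0$ imply $\beta\le1$ and
$$\omega^3\ge\frac{\lambda(1+2j/R)^2}{4h^4(1+j)}.$$
Thus $\Phi_\infty\to\infty$, and hence $R_{\rm J}\to\infty$.

*Step 7: lower bounds for arbitrary ellipsoids.* The triangles spanned by $\mathcal B_j$ increase with $j$, and so do those spanned by $\mathcal C_j$. The closure $Z$ of their union is
$$Z=[1,\infty)\times[0,1]\ \text{ for }\mathcal B_j,\qquad Z=\{1\le\nu\le1+2(\mu-1)/R\}\ \text{ for }\mathcal C_j.$$

Suppose that, for one of these families, $R_{\rm E}<T<\infty$ for infinitely many $j$. Then $T>R$. For each such $j$ there are an enclosing ellipse $\{q_j\le0\}$ and a number $\beta_j>0$ such that
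$$\mu\ge\max\{\beta_j,\ R\sqrt\nu-(T-1)\beta_j\}$$
at all points of the ellipse with $\nu\ge0$. The point $(1,1)$ gives $(R-1)/(T-1)\le\beta_j\le1$.

Scale the coefficient vector of $q_j$ to unit length and pass to a subsequence. Then $\beta_j\to\beta>0$ and $q_j\to q$, where $q$ is a nonzero convex polynomial of degree at most two. We have $q\le0$ on $Z$. We also have $q\ge0$ at every point with
$$\nu\ge0\quad\text{and}\quad\mu<\max\{\beta,\ R\sqrt\nu-(T-1)\beta\},$$
since such a point eventually lies outside the ellipses.

The set $Z$ contains the ray $[1,\infty)\times\{1\}$, so the coefficient of $\mu^2$ in $q$ vanishes. By convexity, so does the coefficient of $\mu\nu$. Thus $q=p(\nu)-c\mu$, where $p$ is convex and $c\ge0$.

If $c=0$, then $p$ is nonnegative on $[0,\infty)$ and nonpositive on a subinterval of positive length. This forces $q=0$, a contradiction. So we may scale to $c=1$. Then $p$ satisfies (20), and $p(\nu)\le\mu$ on $Z$.

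For $\mathcal B_j$ we obtain $p(0)\le1$, $p(1)\le1$ and $p(1/2)\ge\beta$. Put $\Lambda=\Lambda(R)$ and $t=\sqrt\Lambda>1$. Lagrange interpolation at $\nu_*=(1+t)/2$ gives
$$p(\nu_*)=\frac{t(t-1)}2p(0)+\frac{t(t+1)}2p(1)-(t^2-1)\,p(1/2)\le\Lambda-(\Lambda-1)\beta.$$
By (20), $p(\nu_*)\ge\Lambda-(T-1)\beta$. Hence $T\ge\Lambda$, and so $R_{\rm E}\to\Lambda(R)$.

For $\mathcal C_j$ we obtain $p(\nu)\le1+R(\nu-1)/2$ for all $\nu\ge1$. So $p$ is affine, say $p=p_0+p_1\nu$, with $p_0+p_1\le1$. Condition (20) gives $p_0\ge\beta$, $p_1>0$ and
$$\frac{R^2}{4p_1}=\max_{\nu\ge0}\,(R\sqrt\nu-p_1\nu)\le p_0+(T-1)\beta\le Tp_0.$$
Since $4p_0p_1\le1$, we have $T\ge R^2$. Hence $R_{\rm E}\to R^2$. ∎

### A.5 Proof of Theorem 5

Take an enclosing joint ellipsoid, and put $P=\hat\Gamma^{-1}$ and $\|\xi\|_P=\sqrt{\xi^\top P\xi}$. We bound $\|\Gamma_k^{1/2}P\Gamma_k^{1/2}-I\|^2$ from below by the sum of its squared diagonal entries. We then average the two enclosure constraints with weights $(1-\gamma)/2$ and $(1+\gamma)/2$, and use the identity
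$$\tfrac{1-\gamma}2\big((1+\gamma)t-1\big)^2+\tfrac{1+\gamma}2\big((1-\gamma)t-1\big)^2=(1-\gamma^2)(t-1)^2+\gamma^2.$$
This gives

$$r^2\ge\|m_1-\hat m\|_P^2+\tau^2(P_{11}-1)^2+\tau^2c_n.\tag{22}$$

By (5) and the Cauchy–Schwarz inequality, model (3) can be feasible only if $\|\hat m\|_P>r$.

*Part 1.* The center $(m_1,I)$ gives the radius $\tau\sqrt{c_n}$, which is minimal by (22). The same inequality shows that every ellipsoid of this radius has $\hat m=m_1$ and $P_{11}=1$. The heuristic has these two properties because its center is an estimate.

The algorithm has $\hat m=m_1$, and its matrix $P$ is the unique solution of the normal equations $\sum_k\Gamma_kP\Gamma_k=\sum_k\Gamma_k$ (Lotfi and Zenios, 2018, Theorem 3). This solution is $\operatorname{diag}(1,(1+\gamma^2)^{-1}I_{n-1})$.

In all three cases $\|\hat m\|_P=h$ and $r\ge\tau\sqrt{c_n}$, which proves the claim.

*Part 2.* The upper bound is Theorem 4. By (21), $\Phi_\infty\ge T:=(\lambda/h)^{4/3}$ for every $n$. Fix $\eta\in(0,1)$. By (22), for large $n$ the radius of every enclosing joint ellipsoid exceeds the threshold of Theorem 3(2), which does not depend on $n$. Theorem 2(1) and (5) then give $R(U)\ge\Phi(r)\ge(1-\eta)^2T$.

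*Part 3.* Put $p=P_{11}$ and $A=\tau^2((p-1)^2+c_n)$. Feasibility and (22) imply
$$r<\|\hat m\|_P\le h\sqrt p+\sqrt{r^2-A}\le h\sqrt p+r-\frac A{2r}.$$
Hence $r>A/(2h\sqrt p)$. For $c_n\ge2$, the inequality $(p-1)^2+1\ge p^2/2$ gives
$$(p-1)^2+c_n\ge\tfrac12(p^2+c_n)\ge\tfrac12\sqrt p\;c_n^{3/4}.$$
This proves the lower bound on $r$.

For the converse, Step 1 of Appendix A.4 with $x=e_1/h$ gives a solution of (11) with $\beta=3/4$ and $\omega=(\lambda/h)^{1/3}/h$. Its ratio $3\lambda\omega/(4\beta)$ is $(\lambda/h)^{4/3}$. Fix $\beta'$ with $\beta/(1+\varepsilon)<\beta'<\beta$. None of $\beta,\beta',\omega,L$ depends on $n$.

Therefore, for a large enough constant $C$, the choice $s=Cn^{1/4}$ satisfies both (13) and
$$\lambda\omega\,(3/4+1/s)/\beta'<(1+\varepsilon)(\lambda/h)^{4/3}.$$
Theorem 3(1) gives a certificate at $r=2\tau^2C^3n^{3/4}/\lambda$. Theorem 2(2), with $r'$ sufficiently close to $r$, gives the required ellipsoid. ∎
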